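# Secure Sketches at the Shannon Bound: Correcting Polynomial-Time Errors with Indistinguishability Obfuscation

Claude

*Autonomous unpublished manuscript*

## Abstract

A secure sketch that corrects $t$ errors in strings of length $n$ must lose about $\log V$ bits of entropy, where $V$ is the size of the largest ball of radius $t$. Dodis, Ostrovsky, Reyzin and Smith asked whether an efficient sketch for Hamming distance can meet this bound when the errors are chosen by a polynomial-time adversary who sees both the secret and the sketch.

We show that it can, assuming indistinguishability obfuscation and one-way functions, and that the same holds for edit distance. For every fixed alphabet, every fixed $\gamma>0$ and all $n^\gamma\le t\le n$, we give polynomial-time secure sketches with entropy loss $(1+o(1))\log V$ in both metrics. Fuzzy extractors, and sketches for set difference, follow. The assumptions are used only for correctness. Secrecy is information-theoretic.

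**Key words.** secure sketches, fuzzy extractors, edit distance, computationally bounded errors, obfuscation, list decoding

## 1 Introduction

To derive a key from a noisy secret, one has to publish something about the secret. Suppose that Alice enrolls a string $w$ and later returns with a nearby string $w'$. A *secure sketch* [DORS08] is a public value from which $w$ can be recovered given $w'$. Its *entropy loss* measures what it reveals about $w$, and each bit lost is one bit less for the key. Constant factors matter here, since a sketch that loses twice what it must may leave no key at all.

Let $V(n,t)$ be the largest number of strings of length $n$ within distance $t$ of a single string. A sketch for $t$ errors loses at least about $\log V(n,t)$ bits (Appendix B). For $pn$ bit flips with $p<1/2$, this is the Shannon bound $h(p)n$, where $h$ is the binary entropy function.

Whether the bound can be reached depends on who makes the errors. Dodis, Ostrovsky, Reyzin and Smith [DORS08] showed that it is out of reach for $pn$ bit flips if recovery must never fail. They reached it efficiently for errors that do not depend on the sketch. A sketch is public, however, so they also considered errors chosen by any polynomial-time adversary who sees it. They left open whether the Shannon bound is attainable in that model [DORS08, Section 8].

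**Our Results.** Fix an alphabet and a constant $\gamma>0$, and assume that indistinguishability obfuscation and one-way functions exist. For both Hamming and edit distance, and all $n^\gamma\le t\le n$, we construct an efficient sketch for such errors with entropy loss
$$\Bigl(1+O\bigl((\log\log n)^{-1/3}\bigr)\Bigr)\log V(n,t)$$
(Theorem 6.3). The leading constant is optimal. This includes a constant fraction of edits, where the proof needs no formula for $V$. For binary Hamming distance and for set difference, a loss of $(1+\varepsilon)\log V$ follows for every $t$ and every fixed $\varepsilon>0$.

| Metric | Scheme | Errors | Assumption | Entropy loss |
|---|---|---|---|---|
| Hamming | [DORS08, §8.2] | independent of the sketch | none | about $h(p)n$ |
| Hamming | [DORS08, §8.3] with [GR09] | polynomial-time | collision resistance | about $(1-R_{\rm BZ}(p))n$ |
| Edit | [CJLW18, Hae19] | arbitrary | none | $O(t\log^2(n/t))$ |
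| Edit | [Hae19] | independent of the sketch | none | $O(t\log(n/t))$ |
| Both | this paper, $t\ge n^\gamma$ | polynomial-time | obfuscation, one-way functions | $(1+o(1))\log V(n,t)$ |

*Table 1. Efficient sketches for binary strings. Here $p=t/n$, and $R_{\rm BZ}(p)<1-h(p)$ is the Blokh–Zyablov rate.*

The result is one of feasibility. The running time is a large polynomial whose degree depends on $\gamma$, and the sketch is long, although it reveals little. For edit distance with $t=n^{o(1)}$ we do not reach the volume bound.

**General Results.** Randomized sketches reach the Shannon bound because the errors are independent of their coins. A natural plan is to hide the coins in an obfuscated recovery program. But that program fails on exponentially many inputs, and indistinguishability obfuscation does not promise that they are hard to find.

We identify a class of randomized sketches, called *checked*, for which the plan can be made to work. In a checked sketch, any failure requires many disjoint intervals of coins to be unlucky at once. We derive the coins from short secrets, in such a way that a failing input places one of the secrets in a short, efficiently computable list. A pseudorandom generator then lets us remove the failing inputs, one secret at a time.

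**Our Constructions.** It remains to build checked sketches that meet the volume bound. The main tool compresses a vector when only the receiver has a model of it, and the model depends on an unknown, slowly moving offset. For dense errors, one application suffices. For sparse errors, we apply it to short hashes of smaller and smaller blocks. Shrinking the blocks by a factor $B$ costs $(1+o(1))\,t\log B$ bits.

**Relation to Previous Work.** Computationally bounded channels go back to Lipton [Lip94]. The sketch in [DORS08, Section 8.3], following Micali et al. [MPSW05], list-decodes and then selects a candidate with a hash. It is therefore limited by efficient binary list decoding, where the best general bound we know is that of [GR09]. The codes of [SW25, LSW25] also rely on list decoding. Guruswami and Smith [GS16] (for list decoding) and Shaltiel and Silbak [SS24] reach capacity against circuits of a size fixed before the code is chosen. We use a single scheme against all polynomial sizes.

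For edit distance, our hierarchy of hashes comes from Irmak, Mihaylov and Suel [IMS05]. The closest construction is Haeupler's [Hae19]. From it we take very short hashes, the counting of alignments by the movement of their offsets, and random splitting to make exhaustive search feasible. Our greedy scan is in the style of [LV88]. Hints known only to the receiver appear in [CL21] and in [LXYZ26], which nearly attains the volume bound for set differences independent of the coins. For a constant number of edits, explicit codes with redundancy about $(2t-1)\log n$ are known [EnG26].

Our hybrids use the punctured programs of Sahai and Waters [SW14]. Turning a proximity test into a comparison with a secret, by decoding, is an idea found in [DS05, WZ17]. Obfuscated decoders were used for wiretap coding in [IJLSZ23]. The link between samplers and list decoding is from [Tre01, TZ04]. The code we use is that of Parvaresh and Vardy [PV05], analyzed as in [GUV09].

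## 2 Preliminaries

Logarithms are to base 2. Fix an alphabet $\mathcal F$ with $|\mathcal F|\ge2$ and a constant $\gamma\in(0,1)$. Unless stated otherwise, $n$ is sufficiently large and $n^\gamma\le t\le n$. We use three scales:
$$\lambda=\lceil\log n\rceil,\qquad \mu=\lfloor\lambda^{1/100}\rfloor,\qquad U=\lceil n^{\gamma/10}\rceil .$$
Thus $\lambda^{O(1)}=o(U)$ and $U^9\lambda^{O(1)}=o(t)$.

### 2.1 Metrics and Volumes

Throughout, $\mathsf{dis}$ is either Hamming distance (infinite for unequal lengths) or edit distance, the least number of insertions and deletions. Put
$$V(n,t)=\max_{y\in\mathcal F^*}\bigl|\{x\in\mathcal F^n:\mathsf{dis}(x,y)\le t\}\bigr|.$$
Take $y=0^n$ for Hamming distance and $y=0^{n-t}$ for edit distance. The ball around $y$ contains every string of length $n$ with at most $t$ nonzero symbols, so
$$\log V(n,t)\ge\max\{t,\ t\log(n/t)\}.\tag{1}$$
Concatenating centers gives
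$$V(n_1,t_1)\,V(n_2,t_2)\le V(n_1+n_2,\ t_1+t_2).\tag{2}$$

We write $w[I]$ for the substring on an interval $I$, reading positions outside the string as $0$. If $w\in\mathcal F^n$ and $\mathsf{dis}(w,w')\le t$, we can cut $w'$ into $n$ consecutive, possibly empty pieces $y_i$ with $\sum_i\mathsf{dis}(w_i,y_i)\le t$. Fix such a cut. The *error count* and *true offset* of an interval $I$ are
$$e(I)=\sum_{i\in I}\mathsf{dis}(w_i,y_i),\qquad a(I)=\sum_{i<\min I}(|y_i|-1).$$
The offset lies in $[-t,t]$ and changes by at most $e(I)$ across $I$. The string $w[I]$ is within distance $e(I)$ of a substring of $w'$ starting at $\min I+a(I)$. If $e(I)=0$, then $w[I]=w'[I+a(I)]$.

### 2.2 Secure Sketches

Average min-entropy is $\tilde H_\infty(W\mid Z)=-\log\mathbb E_z\max_w\Pr[W=w\mid Z=z]$. Conditioning on $\ell$ more bits lowers it by at most $\ell$ [DORS08, Lemma 2.2].

A pair $(\mathsf{SS},\mathsf{Rec})$ has *entropy loss* at most $\ell$ if $\tilde H_\infty(W\mid \mathsf{SS}(W),Z)\ge\tilde H_\infty(W\mid Z)-\ell$ for all random variables $W\in\mathcal F^n$ and $Z$.

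It *corrects $t$ computationally bounded errors* if for every polynomial-size circuit family $A$ there is a negligible function $\nu$ such that, for all $w\in\mathcal F^n$,
$$\Pr_{P\leftarrow\mathsf{SS}(w),\ w'\leftarrow A(w,P)}\bigl[\mathsf{dis}(w,w')\le t\ \text{ and }\ \mathsf{Rec}(w',P)\ne w\bigr]\le\nu(n).$$

### 2.3 Cryptographic Tools

All indistinguishability is against polynomial-size circuits. An *indistinguishability obfuscator* $i\mathcal O$ [BGI+12] is a randomized polynomial-time map from circuits to circuits computing the same function. Its outputs on two equivalent circuits of equal size are indistinguishable. See [JLS21] for a construction.

One-way functions give two more tools.

- A pseudorandom generator $G:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$ [HILL99].
- A *puncturable pseudorandom function* $\mathsf{Tag}$ with polynomially long inputs and $\kappa$-bit outputs (see [SW14]). For any fixed $w$, its key can be turned into a punctured key that evaluates it everywhere except at $w$. Given the punctured key, $\mathsf{Tag}(w)$ is indistinguishable from uniform.

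Our security parameter is $\kappa=U\lambda$, which is polynomially related to $n$.

## 3 New Definitions

We arrange the coins of a randomized sketch in polynomially many ordered *stages*. Each stage has $n$ *cells*, some possibly unused. A cell is a bit string of polynomial length. Probabilities in this section refer to independent uniform cells.

**Definition 1.** A *test* for a stage assigns a rational number $\Phi(I)$ to each interval $I\subseteq[n]$. It is computed in polynomial time from $I$, a pair $(w,w')$ at distance at most $t$, the coins of earlier stages, and the cells of this stage that lie in $I$. For every such pair and every value of the earlier coins, we require:

- **(T1)** Always, $\Phi(\{j\})\le U$, and $\Phi(I\cup J)\le\Phi(I)+\Phi(J)$ for adjacent disjoint intervals $I,J$.
- **(T2)** $\Pr[\Phi(I)>U]\le2^{-\log^2n}$ for every $I$.

The test is *passed* if $\Phi([n])\le U^4$.

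**Definition 2.** A *checked sketch* of length $\ell$ consists of polynomial-time maps $S(w;r)\in\{0,1\}^\ell$ and $R(w',\cdot\,;r)$ with staged coins $r$, together with polynomially many tests evaluated by a single algorithm. We require that $R(w',S(w;r);r)=w$ whenever $\mathsf{dis}(w,w')\le t$ and all tests are passed.

Most of our tests are of the following kind.

**Lemma 3.1 (Linear tests).** *Let $X_j\in[0,1]$ depend on the current stage only through cell $j$, and let $e_j\ge\mathbb EX_j$ not depend on that stage. If both are computable as in Definition 1, there is a test whose passing implies*
$$\sum_jX_j\le(1+1/\lambda)\sum_je_j+U^4 .$$

*Proof.* Put $\delta=1/\lambda$ and $\Phi(I)=\sum_{j\in I}(X_j-(1+\delta)e_j)$. Then (T1) is clear. Since $\mathbb Ee^{\delta X_j}\le\exp((\delta+\delta^2)e_j)$, we have $\mathbb Ee^{\delta\Phi(I)}\le1$. Hence $\Pr[\Phi(I)>U]\le e^{-U/\lambda}$. ∎

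## 4 Metric-Independent Results

### 4.1 Coins Whose Failures Reveal a Secret

Place the cells $1,\dots,n$ in order at the leaves of a $U$-ary tree of height $k=\lceil10/\gamma\rceil$, discarding empty subtrees. The internal nodes form layers $1,\dots,k$, with the root in layer 1. Name the nodes of each layer by distinct elements of $\mathbb K=GF(2^\lambda)$.

Identify $\{0,1\}^\kappa$ with the polynomials $f\in\mathbb K[X]$ of degree less than $U$. Fix an irreducible $E\in\mathbb K[X]$ of degree $U$. Put $d=\lceil\sqrt U\rceil$ and $f^{(i)}=f^{d^i}\bmod E$. The *label* that $f$ gives to a node $\beta$ is
$$\bigl(f^{(0)}(\beta),\dots,f^{(m-1)}(\beta)\bigr)\in\mathbb K^m,$$
where $m$ is a constant chosen in the proof below.

**Construction 1 (Coins from secrets).** For each stage:

1. Take one secret in $\{0,1\}^\kappa$ per layer, and use it to label that layer.
2. For each cell, choose an independent uniformly random *table* mapping $k$-tuples of labels to cell values. It has $2^{\lambda mk}=\mathrm{poly}(n)$ entries.
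3. Set each cell to the entry of its table at the labels of its $k$ ancestors.

List the secrets as $u_1,\dots,u_M$, by increasing stage and, within a stage, from layer $k$ up to layer 1.

**Lemma 4.1.** *Fix a checked sketch. There are lists $\mathcal L_i(w,w',u_1,\dots,u_{i-1})\subseteq\{0,1\}^\kappa$, computable in deterministic polynomial time given the tables, with the following property. With probability at least $1-2^{-n}$ over the tables, for all secrets and all pairs $(w,w')$ at distance at most $t$, if some test is not passed then $u_i\in\mathcal L_i(w,w',u_1,\dots,u_{i-1})$ for some $i$.*

*Proof.* Call an interval *bad* for a test if $\Phi(I)>U$. By (T1), a bad interval has at least two cells. Its *apex*, the lowest common ancestor of its cells, is therefore an internal node.

*A failed test has many apexes in one layer.* Going from left to right, repeatedly remove the shortest bad prefix of what remains of $[n]$. By (T1), each removed interval has $\Phi\le2U$. The remainder, if any, has $\Phi\le U$. So if $\Phi([n])>U^4$, we obtain more than $(U^3-1)/2$ disjoint bad intervals.

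Each of them crosses a boundary between two children of its apex, so at most $U-1$ share an apex. Hence some layer contains at least $U^2/(2k)$ apexes of bad intervals.

*Few labels make an interval bad.* A *context* consists of a stage, one of its tests, a pair $(w,w')$, a value of all earlier coins, an interval $I$ with apex in some layer $a$, and this stage's secrets for layers $a+1,\dots,k$. A context can be written with $p-n$ bits, for a polynomial $p$ that does not depend on $m$.

Given a context and the tables, the cells in $I$ are determined by the labels $(v_1,\dots,v_a)$ on the path from the root to the apex. Different tuples use disjoint table entries. So the tuples make $I$ bad independently, each with probability at most $2^{-\log^2n}$ by (T2). The probability that at least $p$ of them do so is at most
$$\bigl(2^{\lambda mk}\,2^{-\log^2n}\bigr)^p\le2^{-p}.$$
By a union bound, except with probability $2^{-n}$, every context has fewer than $p$ bad tuples. Assume this from now on.

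*The lists.* Suppose $u_i$ belongs to layer $a$ of some stage. The secrets $u_1,\dots,u_{i-1}$ determine the earlier coins and the deeper labels of this stage. Try every test of the stage, every interval with apex in layer $a$, and every tuple $(v_1,\dots,v_a)$. Let $\mathcal P$ be the set of last entries $v_a$ of the bad tuples.

Then $|\mathcal P|\le p'$, where $p'$ is $n^2p$ times the number of tests. Choose the constant $m$ so that $d^m>p'$. (If the tables are such that $|\mathcal P|>p'$, return the empty list.)

By linear algebra, find a nonzero $Q\in\mathbb K[Y_0,\dots,Y_{m-1}]$ that has degree less than $d$ in each variable and vanishes on $\mathcal P$. The polynomial
$$Q^*(Z)=Q\bigl(Z,Z^d,\dots,Z^{d^{m-1}}\bigr)$$
is nonzero and has degree less than $d^m$. Let $\mathcal L_i$ be its set of roots in the field $\mathbb K[X]/(E)$. In characteristic 2, both $E$ and these roots can be found in deterministic polynomial time [Sho90, Ber70].

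Now suppose a test fails. Take the layer found in the first step, and let $f=u_i$ be its secret. At least $U^2/(2k)$ nodes of that layer have their labels in $\mathcal P$. Each is a root of $Q(f^{(0)}(X),\dots,f^{(m-1)}(X))$, whose degree is at most $mU^{3/2}<U^2/(2k)$. This polynomial is therefore zero. Reducing it modulo $E$ gives $Q^*(f)=0$, so $f\in\mathcal L_i$. ∎

### 4.2 From Checked Sketches to Computationally Bounded Errors

**Construction 2 (Obfuscated recovery).** To sketch $w$, choose tables, uniform secrets $u_1,\dots,u_M$, and a key for $\mathsf{Tag}$. Let $r$ be the coins from Construction 1, and put
$$z=S(w;r),\qquad v=G(\mathsf{Tag}(w)),\qquad y_i=G(u_i).$$
Say that a pair $(x,w')$ *raises alarm $i$* if $G(u)=y_i$ for some $u\in\mathcal L_i(x,w',u_1,\dots,u_{i-1})$. The sketch is an obfuscation of the following circuit. Its input is a string $w'$ of length at most $2n$.

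1. Compute $x=R(w',z;r)$. Output $\bot$ unless $x\in\mathcal F^n$ and $\mathsf{dis}(x,w')\le t$.
2. Output $\bot$ unless $G(\mathsf{Tag}(x))=v$.
3. Output $\bot$ if $(x,w')$ raises any alarm. Otherwise output $x$.

This circuit and those in the proof below are padded to a common size. Recovery evaluates the sketch on $w'$.

**Theorem 4.2.** *Given a checked sketch of length $\ell$, Construction 2 has entropy loss at most $\ell+\kappa$. If $i\mathcal O$, $G$ and $\mathsf{Tag}$ are secure, it corrects $t$ computationally bounded errors.*

*Proof.* The sketch is a function of $z$, of $\mathsf{Tag}(w)$, and of randomness independent of $w$. This bounds the loss.

For correctness, fix $w$. Given $w$, one can check efficiently whether the adversary has won. It is therefore enough to pass, by indistinguishable changes, to a sketch against which winning is impossible.

First replace Step 2 by the check "$x=w$, or $x\neq w$ and $G(\mathsf{Tag}(x))=v$," using the key punctured at $w$. The function computed is unchanged, so the security of $i\mathcal O$ applies. Next replace $\mathsf{Tag}(w)$ in the definition of $v$ by a uniform string, and then replace $v$ by a uniform string. These steps use the security of $\mathsf{Tag}$ and of $G$. Except with probability $2^{-\kappa}$, the value $v$ is now outside the range of $G$, and the circuit outputs only $w$ or $\bot$.

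For $0\le j\le M$, let $C_j$ output $w$ if $\mathsf{dis}(w,w')\le t$ and $(w,w')$ raises none of the alarms $1,\dots,j$. Otherwise $C_j$ outputs $\bot$.

Suppose $v$ is outside the range of $G$ and the tables satisfy Lemma 4.1. We claim that the current circuit is equivalent to $C_M$. If the current circuit outputs $w$, then clearly so does $C_M$. Conversely, if $C_M$ outputs $w$, then $u_i\notin\mathcal L_i$ for every $i$. All tests are then passed, Step 1 computes $x=w$, and the current circuit outputs $w$. So we may switch to $i\mathcal O(C_M)$.

The circuit $C_j$ is built from $w$, the tables, $u_1,\dots,u_{j-1}$ and $y_j$. It depends on $u_j$ only through $y_j=G(u_j)$, so we may replace $y_j$ by a uniform string. Except with probability $2^{-\kappa}$, alarm $j$ can then never be raised, and we may switch to $i\mathcal O(C_{j-1})$.

After polynomially many steps we reach $i\mathcal O(C_0)$, which outputs $w$ on every $w'$ within distance $t$. ∎

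## 5 Compression with Hints

In this section a sender holds $z\in\Sigma^N$, where $N\le n$, $\Sigma=\{0,1\}^c$ and $1\le c\le\mu$. A receiver holds a *hint* that the sender does not see. Both know the numerical parameters. The hint includes a *default* $g_i\in\Sigma$ for each index, and we write $D=\{i:z_i\ne g_i\}$. All finite costs and prices below are polynomially bounded integers.

A *checked protocol* is defined as in Definition 2, with $z$ and the hint in place of $(w,w')$. Its tests must satisfy (T1) and (T2) for every hint. Recovery is required when the hint is *good* and all tests are passed.

Such protocols compose. Give each call fresh stages, and define its hint from the ideal execution, in which all earlier calls returned the true vector. If $z$ and this hint are efficiently computable from the outer inputs and earlier coins, the tests of the call are tests for the outer protocol. By induction, the real execution agrees with the ideal one as long as hints are good and tests are passed.

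### 5.1 Fixed Costs

Here the hint gives a cost $\psi_i(v)\ge1$ to each $v\ne g_i$. The *mass* of index $i$ is $\sum_{v\ne g_i}2^{-\psi_i(v)}$, and must be at most 1. An index $i\in D$ is *heavy* if $\psi_i(z_i)>3\mu$, and *light* otherwise. The hint is *$(\sigma,K)$-good* if:

- the total mass and $|D|$ are at most $\sigma$;
- at most $\sigma/\lambda^3$ indices are heavy;
- the *light cost* $\sum_{i\text{ light}}\psi_i(z_i)$ is at most $K$.

**Lemma 5.1.** *If $t/\lambda^2\le\sigma\le n^2$ and $K\le\mu\sigma$, there is a checked protocol of length $K+O(\sigma)$.*

*Proof.* In the first stage, cell $i$ assigns index $i$ to one of $M_1$ groups. Here $M_1$ is the power of two with $\sigma'=\sigma/M_1\in[U^5,2U^5)$. Four linear tests per group ensure that every group is *balanced*, meaning that it has:

- mass at most $2\sigma'$ and at most $2\sigma'$ indices of $D$;
- at most $2\sigma'/\lambda^3$ heavy indices;
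- light cost at most $K/M_1+\sigma'$.

For the last test, divide the costs by $3\mu$ and use $K/M_1\le\mu\sigma'$.

In the second stage, cell $j$ assigns the indices of group $j$ independently to $M_2$ buckets. Here $M_2$ is the power of two with $u=\sigma'/M_2\in[\mu^5,2\mu^5)$. Put
$$\theta=\frac K{M_1M_2}+2u\le(\mu+2)u.$$
The cell also supplies a random linear hash with $\lceil\theta+7u\rceil$ output bits for each of its buckets. The sender transmits the hash of $z$ on every bucket, using $K+O(\sigma)$ bits.

For each bucket of mass at most $4u$, the receiver lists all assignments of cost at most $\theta$, where defaults cost zero. The sum of $2^{-\text{cost}}$ over all assignments is at most $e^{4u}$. So the list has at most $2^{\theta+6u}=n^{o(1)}$ entries, and depth-first search finds them. If exactly one matches the hash, the receiver adopts it. In all other cases the bucket keeps its defaults.

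A bucket is left with at most $\theta+|D\cap\text{bucket}|$ errors. A balanced group therefore has at most $(\mu+4)\sigma'$ errors. We now bound their expected number.

Buckets containing a heavy index contribute at most
$$(2\sigma'/\lambda^3)(\theta+1+2u)=O(\mu^6\sigma'/\lambda^3).$$
Any other bucket is decoded correctly unless its mass exceeds $4u$, its light cost exceeds $\theta$, or a false list entry matches the hash. The light cost has mean at most $\theta-u$ and summands at most $3\mu$. By Bernstein's inequality and the bound on the list size, the three events have total probability $e^{-\Omega(u/\mu^2)}=e^{-\Omega(\mu^3)}$. The error bound for a bucket has second moment $O(\mu^2u^2)$. By Cauchy–Schwarz, these buckets contribute $O(\mu\sigma')e^{-\Omega(\mu^3)}$ in total.

So a balanced group has at most $\sigma'/\lambda^2$ errors in expectation. Apply Lemma 3.1 to the error counts of the groups divided by $(\mu+4)\sigma'$, taking $X_j=0$ for an unbalanced group. If all tests are passed, the total number of errors is at most
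$$2\sigma/\lambda^2+(\mu+4)\sigma'U^4\le3\sigma/\lambda^2.$$
A Reed–Solomon syndrome of $z$ over $GF(2^{\lambda+1})$ corrects them with $O(\sigma/\lambda)$ more bits. ∎

### 5.2 Costs That Depend on an Unknown Offset

Now the hint gives each index a *price* $\pi_i\ge0$. For each integer offset $a\in[-s,s]$, it also gives a table of costs $\phi_{i,a}$, possibly infinite, with $\sum_{v\in\Sigma}2^{-\phi_{i,a}(v)}\le1$.

The *variation* of a sequence of offsets is $\mathrm{var}(a)=\sum_i|a_{i+1}-a_i|$. A *path* is a sequence in $[-s,s]^N$ of variation at most $s$. The hint is *$(s,K)$-good* if:

- $\sum_i2^{-\pi_i}\le s$ and $|D|\le s$;
- at most $s/\lambda^4$ indices of $D$ have price above $\mu$;
- some path $a^*$ satisfies $\sum_{i\in D}\bigl(\pi_i+\phi_{i,a_i^*}(z_i)\bigr)\le K$.

Neither party knows $a^*$. The receiver will learn a substitute from samples of doubling size.

**Lemma 5.2.** *If $t/\lambda\le s\le4n$ and $K\le\mu s$, there is a checked protocol of length $K+O(s)$.*

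*Proof.* First smooth the costs:
$$\phi'_{i,a}(v)=\min\Bigl\{c+1,\ \min_{a'}\bigl(\phi_{i,a'}(v)+2\lceil\log(1+|a-a'|)\rceil+3\bigr)\Bigr\}.$$
We still have $\sum_v2^{-\phi'_{i,a}(v)}\le\frac12+\frac18\sum_{x\in\mathbb Z}(1+|x|)^{-2}<1$. The functions $f_i(a)=\phi'_{i,a}(z_i)$ satisfy
$$1\le f_i(a)\le\mu+1,\qquad |f_i(a)-f_i(a')|\le2\lceil\log(1+|a-a'|)\rceil.\tag{3}$$

Choose $q$ with $2^q\in[\mu,2\mu)$. In the first stage, cell $i$ puts index $i$ in one of the classes $S_1,\dots,S_{q+1}$. Class $j$ has probability $\rho_j=2^{-\min(j,q)}$. Write
$$F(a)=\sum_{i\in D}f_i(a_i),\qquad F_j(a)=\sum_{i\in D\cap S_j}f_i(a_i).$$

Assume the hint is good. Lemma A.1 gives tests whose passing implies, for all paths $a$ and all $j$,
$$|F_j(a)-\rho_jF(a)|\le\Delta_j:=C_1\rho_j^{1/3}s,\tag{4}$$
where $C_1$ is an absolute constant. Linear tests also ensure
$$\sum_{i\in S_j}2^{-\pi_i}\le2\rho_js,\qquad |D\cap S_j|\le2\rho_js,\qquad \sum_{i\in D\cap S_j}\min(\pi_i,3\mu)\le\rho_j\sum_{i\in D}\pi_i+\rho_js.\tag{5}$$
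The last of these uses $\sum_{i\in D}\pi_i\le\mu s$.

We send the classes by Lemma 5.1, in the order $q+1,q,\dots,1$. For each class the receiver picks a path $\hat a$ and uses the costs $\psi_i=\pi_i+\phi'_{i,\hat a_i}$. Index $i$ then has mass at most $2^{-\pi_i}$. It can be heavy only if $\pi_i>\mu$.

For class $q+1$, take $\hat a=0$. By (3) and (5), the light cost is at most $\rho_{q+1}K+\sigma_{q+1}$, where $\sigma_{q+1}=5s$.

For class $j\le q$, the receiver already knows $z$ on $S_{j+1}$. It finds a path $\hat a$ minimizing $F_{j+1}$ by dynamic programming. By (4),
$$\rho_{j+1}F(\hat a)\le\rho_{j+1}F(a^*)+2\Delta_{j+1}.$$
Since $\rho_j\le2\rho_{j+1}$, another use of (4) gives $F_j(\hat a)\le\rho_jF(a^*)+5\Delta_j$. Also $f_i(a_i^*)\le\phi_{i,a^*_i}(z_i)+3$. Together with (5), this bounds the light cost by $\rho_jK+\sigma_j$, where $\sigma_j=\lceil4\rho_js+5\Delta_j\rceil$.

For every class, $\sigma_j\ge\max(2\rho_js,\ s/\lambda)$. So its hint is $(\sigma_j,\rho_jK+\sigma_j)$-good, and these parameters satisfy the hypotheses of Lemma 5.1. Finally, $\sum_j\rho_j=1$ and $\sum_j\sigma_j=O(s)$. ∎

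## 6 Constructions for Hamming and Edit Distance

We treat both metrics together, dividing according to the density of the errors.

### 6.1 Dense Errors

Suppose $n/t\le\lambda^{1/1000}$.

**Construction 3.** Cut $w$ into $N$ blocks of length $L=\lfloor\sqrt\mu\rfloor$, the last possibly shorter. Send the vector of blocks by Lemma 5.2, with $s=2N$, all prices zero, and arbitrary defaults.

To define $\phi_{I,a}(v)$ for $v\in\mathcal F^{|I|}$, consider the substrings of $w'$ that start at $\min I+aL+x$ for some $0\le x<L$. If the least distance $e$ from $v$ to one of them is at most $t$, put
$$\phi_{I,a}(v)=\lceil\log V(|I|,e)\rceil+\lceil\log L\rceil+3\lceil\log(e+1)\rceil+2.$$
All other costs are infinite.

**Lemma 6.1.** *Construction 3 gives a checked sketch of length $\log V(n,t)+O(n\log L/L)$.*

*Proof.* A substring at distance $e$ from $v$ has one of $2e+1$ lengths. So at most $L(2e+1)V(|I|,e)$ strings $v$ have a given value of $e$, and
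$$\sum_v2^{-\phi_{I,a}(v)}\le\sum_{e\ge0}\frac{2e+1}{4(e+1)^3}<1.$$

The sequence $a_I^*=\lfloor a(I)/L\rfloor$ has entries and variation bounded by $t/L+N\le s$, so it is a path. Along this path, block $I$ has $e\le e(I)$. Let
$$K^*=\max\Bigl\{\sum_I\lceil\log V(|I|,e_I)\rceil:\ \sum_Ie_I\le t\Bigr\}.$$
By (2), $K^*\le\log V(n,t)+N$. By concavity, $\sum_I\log(e(I)+1)\le N\log(L+1)$. The hint is therefore good with $K=K^*+O(N\log L)$, which is at most $\mu s$.

Both parties can compute $K^*$. Indeed $V(\ell,e)=|\mathcal F|^\ell$ for $e\ge\ell$. For $e<\ell\le L$, exhaustive search over centers of length at most $2\ell$ finds $V(\ell,e)$. Dynamic programming then gives the maximum. ∎

### 6.2 Sparse Errors

Suppose $n/t>\lambda^{1/1000}$. Put
$$H=\lceil(\log\lambda)^{1/3}\rceil,\qquad b=H^2,\qquad B=2^b,$$
so that $BH\le\mu$. Let $T$ be least with $B^T\ge n/t$. For $0\le j\le T$, level $j$ partitions $[n]$ into blocks of length $B^{T-j}$, the last possibly shorter. Level 0 has at most $t$ blocks, and each block has at most $B$ children.

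The receiver keeps a *guess* and an *age* for each block of the current level. A block $I$ is *wrong* if its guess differs from $w[I]$. Its price is $(b+1)$ times its age. At level 0, all ages are 0 and all guesses are strings of zeros.

**Construction 4.** To pass from a level to the next, do the following.

1. *Hash.* In a new stage, the cell of block $I$ gives each child $J$ an independent random linear hash $h_J$, from binary encodings of strings to $H$ bits. Let $z_I$ be the vector of hashes $h_J(w[J])$, padded to $BH$ bits. Let $g_I$ be the same vector computed from the guess for $I$.
2. *Send.* Transmit $z$ by Lemma 5.2, with $s=4t$ and the costs described below. Call $I$ *exposed* if $z_I\ne g_I$. Every exposed block is wrong.
3. *Inherit.* Each child of an unexposed block inherits its part of the guess. Its age is that of its parent plus one.
4. *Scan.* Go through the children of exposed blocks from left to right, keeping an offset $x\in[-t,t]$. If $h_J(w'[J+x])=h_J(w[J])$, *accept* $J$, with guess $w'[J+x]$ and age 1. Otherwise *reject* $J$, with a guess of zeros and age 0. The initial offset is free, and the offset may change only just after a rejection. Use dynamic programming to choose a scan with at most $t$ rejections and variation at most $t$.

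When passing to level $T$, use a fixed injection $\mathcal F\to\{0,1\}^H$ for every $h_J$. The receiver then reads $w$ from $z$ after Step 2.

**The scan exists.** At the start and after each rejection, choose the true offset of the next child. Suppose a run starts at child $J$ and ends by rejecting $J'$. The interval from the start of $J$ to the end of $J'$ has a positive error count, since otherwise $J'$ would be accepted. These intervals are disjoint, so there are at most $t$ rejections. The chosen offsets are a subsequence of the true ones, so their variation is at most $t$.

**The costs.** An *explanation* of weight $e$ for block $I$ is a list of $e$ triples. Each triple consists of a child of $I$, a shift in $\{-1,0,1\}$, and an $H$-bit value. At offset $a$, the explanation produces a vector as follows.

- A child named in the list gets the value in its first triple.
- Any other child $J$ gets $h_J(w'[J+a+x])$, where $x$ is the total shift in triples naming earlier children.

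Let $\phi_{I,a}(v)=1+(b+H+3)e$, where $e\le t$ is the least weight of an explanation producing $v$. The cost is infinite if there is none. Dynamic programming computes it. There are at most $(3B2^H)^e$ explanations of weight $e$, so
$$\sum_v2^{-\phi_{I,a}(v)}\le\tfrac12\sum_{e\ge0}(3/8)^e<1.$$
Give each child $J$ exactly $e(J)$ triples, carrying its true hash, with shifts that add up to the change of offset across $J$. This explanation produces $z_I$ at the true offset. Hence
$$\phi_{I,a(I)}(z_I)\le1+(b+H+3)\,e(I).\tag{6}$$

**Lemma 6.2.** *Construction 4 gives a checked sketch of length $(1+O(1/H))\,t\log(n/t)$.*

*Proof.* Let $n_i$ be the number of wrong blocks of age $i$ at the current level. We give tests whose passing preserves the following invariant at levels $0,\dots,T-1$:

- (a) at most $t$ blocks have age 0;
- (b) $n_i\le26tH^{-i}+2BU^4$ for all $i\ge1$;
- (c) $\sum_I2^{-\pi_I}\le4t$.

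It holds at level 0.

*The invariant makes the hint good.* Ages are at most $\lambda$. By (a) and (b), there are at most $2t$ wrong blocks, and their ages sum to $O(t/H)$. The number of wrong blocks with price above $\mu$ is at most
$$52\,tH^{-\mu/(b+1)}+2\lambda BU^4\le t/\lambda^4.$$
The true offsets form a path. By (6), the total price and cost of the exposed blocks along it is at most
$$(b+1)\,O(t/H)+2t+(b+H+3)t\le K:=t(b+C_2H),$$
for an absolute constant $C_2$. As $K\le\mu s$, Step 2 recovers $z$ using $t(b+O(H))$ bits.

*Few wrong guesses are inherited.* Suppose the guess for $I$ is wrong on $x\ge1$ children. Then $I$ is unexposed with probability $2^{-Hx}$. The expected number of wrong guesses it passes on is $x2^{-Hx}\le2^{-H}$.

For each age $i$, apply Lemma 3.1 to these counts divided by $B$. If the test is passed, blocks of age $i$ pass on at most
$$n_i/H+BU^4\tag{7}$$
wrong guesses.

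*Few wrong guesses are accepted.* Let $\mathcal I$ be an interval of blocks, of which $\omega$ are wrong. Consider any scan of the children of the exposed blocks in $\mathcal I$, with no limit on rejections or variation. Let it have $p$ rejections, variation $v$, and $f$ accepted children with wrong guesses. A change of offset is counted with the rejection before it. Define
$$\Phi(\mathcal I)=\max_{\text{scans}}\Bigl(f-\frac6H(\omega+p+v)\Bigr).$$
This is computable by dynamic programming. A scan of two adjacent intervals restricts to a scan of each, and the counts add. Also $\Phi\le B\le U$ on a single block. So (T1) holds.

For (T2), fix $p,v,f$. Fix also the set of wrong blocks to be scanned, the initial offset, and the $p$ changes of offset. There are at most $2^\omega(2t+1)2^{2p+v}$ choices. Run the resulting scan whether or not those blocks are exposed.

This scan uses each hash once, and the string compared with $w[J]$ is determined by earlier hashes. So each comparison of unequal strings is accepted with conditional probability $2^{-H}$. Comparisons of equal strings are never rejected. The probability of exactly $p$ rejections and $f$ wrong acceptances is therefore at most $\binom{p+f}f2^{-Hf}$. Summing over the choices gives at most
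$$(2t+1)\,2^{\omega+3p+v-(H-1)f}.$$
If $f>U+\frac6H(\omega+p+v)$, this is at most $(2t+1)2^{-U}$. There are polynomially many triples $(p,v,f)$, so (T2) holds.

If this test is passed, the receiver's scan accepts at most $24t/H+U^4\le25t/H$ wrong guesses.

*The invariant is preserved.* The bound on rejections gives (a). The last bound and (7) give (b). For (c), the children of unexposed blocks contribute at most half the old sum, hence at most $2t$. Accepted children contribute at most $2t\cdot B/(2B)=t$, and rejected children at most $t$.

*Length.* We have $Tb\le\log(n/t)+b$, and $b=O(\log(n/t)/H)$ because $\log(n/t)=\Omega(H^3)$. So the total length $Tt(b+O(H))$ is as claimed. ∎

### 6.3 Secure Sketches and Fuzzy Extractors

By (1), both lemmas give length $(1+O((\log\lambda)^{-1/3}))\log V(n,t)$. In the dense case this uses $n\log L/L=O(t\lambda^{-1/250}\log\lambda)$. The $\kappa$ extra bits in Theorem 4.2 fit within the same error term. This proves our main result.

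**Theorem 6.3.** *Assume that indistinguishability obfuscation for circuits and one-way functions exist, both secure against polynomial-size circuits. Fix an alphabet $\mathcal F$ and $\gamma\in(0,1)$. For Hamming distance and for edit distance, and for all $n^\gamma\le t\le n$, there is a polynomial-time secure sketch on $\mathcal F^n$ that corrects $t$ computationally bounded errors and has entropy loss at most*
$$\ell=\Bigl(1+O\bigl((\log\log n)^{-1/3}\bigr)\Bigr)\log V(n,t).$$

In particular, for fixed $0<p<1/2$, correcting $pn$ bit flips costs $(h(p)+o(1))n$ bits. Under the stated assumptions, this answers the question of [DORS08, Section 8].

**Corollary 6.4 (Fuzzy extractors).** *In the setting of Theorem 6.3, there is an efficient fuzzy extractor for $t$ computationally bounded errors. From any source of average min-entropy $m$, it extracts $\lfloor m-\ell-2\log(1/\epsilon)+2\rfloor$ bits that are within statistical distance $\epsilon$ of uniform given the public data.*

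*Proof.* Publish the sketch and a universal hash function, and let the key be the hash of $w$. Secrecy follows from the generalized leftover hash lemma [DORS08, Lemma 2.4]. Correctness is unaffected, because an adversary who knows $w$ can generate the hash function and the key itself. ∎

**Corollary 6.5 (Set difference).** *Under the same cryptographic assumptions, fix $\varepsilon>0$. For binary Hamming distance, and for set difference in a universe of size $n$, entropy loss $(1+\varepsilon)\log\sum_{i\le t}\binom ni$ is achievable against computationally bounded errors for all large $n$ and all $1\le t\le n$. For sets, the running time is polynomial in $t$, $\log n$ and the set sizes.*

*Proof.* Identify sets with their characteristic vectors, and choose $\gamma$ with $1/(1-\gamma)<1+\varepsilon$. If $t\ge n^\gamma$, use Theorem 6.3. In that case $n$ is polynomial in $t$. Otherwise use PinSketch [DORS08, Theorem 6.3], which corrects all patterns of $t$ errors within the stated time and loses $t\lceil\log(n+1)\rceil$ bits. By (1), $\log V(n,t)\ge(1-\gamma)t\log n$. ∎

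## Appendix A: A Test for All Paths at Once

The proof below is a chaining argument in the sense of Dudley [Dud67].

**Lemma A.1.** *Let the functions $f_i$ satisfy (3), and let $2^q\in[\mu,2\mu)$. Let cell $i$ determine a bit $\xi_i$ of mean $\rho=2^{-j}$, where $1\le j\le q$. There is a test whose passing implies, for every path $a$,*
$$\Bigl|\sum_{i\in D}(\xi_i-\rho)f_i(a_i)\Bigr|\le O\bigl(\rho^{1/3}(|D|+s)\bigr)+U^4 .$$

*Proof.* Put $\vartheta=2^{-\lfloor j/3\rfloor}$. For a large absolute constant $C$, define
$$\Phi(I)=\max_{a\in[-s,s]^I}\left(\Bigl|\sum_{i\in D\cap I}(\xi_i-\rho)f_i(a_i)\Bigr|-C\vartheta\bigl(|D\cap I|+\mathrm{var}(a)\bigr)\right).$$
Dynamic programming, once for each sign, computes $\Phi$. Restricting a sequence to two adjacent intervals does not increase the total variation, and $\Phi\le\mu+1$ on single cells. So (T1) holds. Passing clearly implies the conclusion. It remains to prove (T2).

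Fix an integer $v\ge\max(|D\cap I|,\sqrt U)$. Consider the sequences on $D\cap I$ that have a fixed first value and variation at most $v$. We show that, except with probability $e^{-\Omega(v/\mu^3)}$, the sum in the definition of $\Phi$ is $O(\vartheta v)$ in absolute value for all of them.

For such a sequence $a$ and $l\ge1$, define a coarse version $a^{(l)}$. It starts at the same value. It stays constant until its distance from $a_i$ reaches $2^l$, and at that index it jumps to $a_i$. Thus $|a_i-a^{(l)}_i|<2^l$ for all $i$.

There are at most $v/2^l$ jumps, and their sizes sum to at most $v$. The number of possible sequences $a^{(l)}$ is therefore at most
$$\sum_{x\le v/2^l}\binom vx^22^x=\exp\bigl(O(lv/2^l)\bigr).$$
Write
$$f_i(a_i)=\bigl[f_i(a_i)-f_i(a^{(j)}_i)\bigr]+\sum_{l=j}^{3q-1}\bigl[f_i(a^{(l)}_i)-f_i(a_i^{(l+1)})\bigr]+f_i(a_i^{(3q)}).$$
We multiply each part by $\xi_i-\rho$ and sum over $i$.

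- The first bracket is at most $2j$ in absolute value. Except with probability $e^{-\rho v/3}$, we have $\sum_i\xi_i\le2\rho v$. This part then contributes at most $6j\rho v$.
- The bracket indexed by $l$ is at most $2(l+2)$ in absolute value. Apply Hoeffding's inequality and a union bound over the pairs $(a^{(l)},a^{(l+1)})$. Except with probability $e^{-lv/2^l}$, this part contributes $O(l^{3/2}2^{-l/2}v)$ for every pair.
- The last term is at most $\mu+1$. In the same way, except with probability $e^{-\Omega(v/\mu^3)}$, it contributes $O(\mu v\sqrt{q/2^{3q}})=O(v\sqrt{q/\mu})$.

These contributions sum to $O(2^{-j/3}v)$, as claimed.

Now take a union bound over the polynomially many first values and relevant integers $v$. For a given $a\in[-s,s]^I$, apply the bound with $v=|D\cap I|+\mathrm{var}(a)+\lceil\sqrt U\rceil$. For large enough $C$, this gives $\Phi(I)\le C\lceil\sqrt U\rceil\le U$. The exceptional probability is $\mathrm{poly}(n)\,e^{-\Omega(\sqrt U/\mu^3)}\le2^{-\log^2n}$. ∎

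## Appendix B: The Volume Bound

This is the standard counting argument, included for completeness.

**Lemma B.1.** *Suppose a sketch fails with probability at most $\alpha$ on each fixed pair at distance at most $t$. Then its entropy loss is at least $\log V(n,t)+\log(1-\alpha)$, even on the uniform source.*

*Proof.* Let $y$ be the center of a largest ball, and let $W$ be uniform on $\mathcal F^n$. The guess $\mathsf{Rec}(y,\mathsf{SS}(W))$ equals $W$ with probability at least $(1-\alpha)V(n,t)/|\mathcal F|^n$. ∎

A polynomial-size adversary can output the fixed string $y$. So the bound applies, with negligible $\alpha$, to every sketch for computationally bounded errors, and the leading constant in Theorem 6.3 cannot be improved.

## References

- [Ber70] E. Berlekamp. Factoring polynomials over large finite fields. *Math. Comp.*, 1970.
- [BGI+12] B. Barak et al. On the (im)possibility of obfuscating programs. *J. ACM*, 2012.
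- [CJLW18] K. Cheng, Z. Jin, X. Li, K. Wu. Deterministic document exchange protocols, and almost optimal binary codes for edit errors. FOCS 2018.
- [CL21] K. Cheng, X. Li. Efficient document exchange and error correcting codes with asymmetric information. SODA 2021.
- [DORS08] Y. Dodis, R. Ostrovsky, L. Reyzin, A. Smith. Fuzzy extractors: How to generate strong keys from biometrics and other noisy data. *SIAM J. Comput.* 38(1), 2008.
- [DS05] Y. Dodis, A. Smith. Correcting errors without leaking partial information. STOC 2005.
- [Dud67] R. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1967.
- [EnG26] E. En Gad. Explicit codes correcting $t$ edits with redundancy coefficient $2t-1$. arXiv:2612.29627.
- [GR09] V. Guruswami, A. Rudra. Better binary list decodable codes via multilevel concatenation. *IEEE Trans. Inf. Theory*, 2009.
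- [GS16] V. Guruswami, A. Smith. Optimal rate code constructions for computationally simple channels. *J. ACM*, 2016.
- [GUV09] V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 2009.
- [Hae19] B. Haeupler. Optimal document exchange and new codes for insertions and deletions. FOCS 2019.
- [HILL99] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
- [IJLSZ23] Y. Ishai, A. Jain, P. Lou, A. Sahai, M. Zhandry. Computational wiretap coding from indistinguishability obfuscation. CRYPTO 2023.
- [IMS05] U. Irmak, S. Mihaylov, T. Suel. Improved single-round protocols for remote file synchronization. INFOCOM 2005.
- [JLS21] A. Jain, H. Lin, A. Sahai. Indistinguishability obfuscation from well-founded assumptions. STOC 2021.
- [Lip94] R. Lipton. A new approach to information theory. STACS 1994.
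- [LSW25] G. Lu, J. Silbak, D. Wichs. Binary codes for computationally bounded errors under standard crypto assumptions. FOCS 2025.
- [LV88] G. Landau, U. Vishkin. Fast string matching with $k$ differences. *J. Comput. Syst. Sci.*, 1988.
- [LXYZ26] T. Liu, R. Xu, T. Yang, K. Zhou. Linear set reconciliation with $O(d)$ additive redundancy. arXiv:2611.11409.
- [MPSW05] S. Micali, C. Peikert, M. Sudan, D. Wilson. Optimal error correction against computationally bounded noise. TCC 2005.
- [PV05] F. Parvaresh, A. Vardy. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. FOCS 2005.
- [Sho90] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Math. Comp.*, 1990.
- [SS24] R. Shaltiel, J. Silbak. Explicit codes for poly-size circuits and functions that are hard to sample on low entropy distributions. STOC 2024.
- [SW14] A. Sahai, B. Waters. How to use indistinguishability obfuscation: Deniable encryption, and more. STOC 2014.
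- [SW25] J. Silbak, D. Wichs. Binary codes for error detection and correction in a computationally bounded world. EUROCRYPT 2025.
- [Tre01] L. Trevisan. Extractors and pseudorandom generators. *J. ACM*, 2001.
- [TZ04] A. Ta-Shma, D. Zuckerman. Extractor codes. *IEEE Trans. Inf. Theory*, 2004.
- [WZ17] D. Wichs, G. Zirdelis. Obfuscating compute-and-compare programs under LWE. FOCS 2017.
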